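# Compressive convolution without spectral flatness: sharp bounds for linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors hold bandlimited signals $v$ and $w$, and a central node must estimate $v*w$ on an interval of lags to within $\varepsilon\|v\|_2\|w\|_2$. The estimator of Jayne, Wakin and Snieder does this with $O(\varepsilon^{-2}K\log N)$ random frequency samples. Here $N$ is the time-bandwidth product, and $K\ge1$ bounds a ratio that equals one for flat spectra but can be arbitrarily large. We show that, given $K$, only $O(\varepsilon^{-2}\log N\,\log^2(2\min\{K,N\}))$ measurements are needed if the sensors transmit random combinations of spectral values. The measurements remain linear and independent of the signals, and the estimator remains unbiased. In particular, $O(\varepsilon^{-2}\log^3N)$ measurements suffice for any finite-energy signals in the band. For large $N$ and $N^{-1/3}\le\varepsilon\le c$, we prove a matching lower bound for every $K$ and every nonadaptive linear scheme.

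*Keywords:* Compressive convolution; Cross-correlation; Linear sketching; Seismic interferometry

## 1. Introduction

In seismic interferometry, the Green's function between two receivers is extracted by cross-correlating long records of ambient noise [1]. When storage or communication is scarce, each receiver has to compress its record without seeing the other one. Building on the compressive matched filter [2], Jayne, Wakin and Snieder [3] proposed that both receivers keep the same few random Fourier samples, and they bounded the largest error of the resulting estimate. Their measurements are linear and fixed in advance, so they can be accumulated while the data arrive.

The bound in [3] is strongest for flat spectra. If the energy lies in an unknown fraction $1/K$ of the band, the required number of samples grows by a factor $K$. In this paper we reduce that factor to $\log^2(2K)$ and cap it at the squared logarithm of the time-bandwidth product. We keep linearity, signal independence and unbiasedness, but allow each measurement to combine many frequencies. In the accuracy range stated in Theorem 3, no nonadaptive linear scheme does better by more than a constant factor.

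Several lines of work are related. Uniform bounds of the type in [3] also appear for random Fourier features [4]. Sparse Fourier methods such as [5] exploit sparsity of the function being recovered, which we do not assume. Sketches for relative-error distances under cyclic shifts are studied in [6,7], and [6] already composes linear sketches with the Fourier transform. Coordinated weighted sampling [8], applied to the spectra of stored records, removes the flatness factor entirely. It is nonlinear, however, and needs the final spectral magnitudes before it can select samples.

The closest linear methods are $\ell_2$ samplers [9,10] and sketches for subset norms [11]. They estimate weighted spectral energies at a cost polylogarithmic in the record length $n$. For example, the sampler of [10] uses $O(\log^3 n)$ bits, or about $\log^2n$ counters, per sample. A polylogarithmic overhead is therefore to be expected. Our contribution is its exact order: an unbiased scheme whose overhead is constant for flat spectra and never depends on the record length, together with a matching lower bound.

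The scheme adapts the layered subsampling of Indyk and Woodruff [12], in the recursive form of Braverman and Ostrovsky [13], and uses CountSketch [14]. The lower bound follows the Gaussian-channel viewpoint of Price and Woodruff [15]. Its main step applies a transport argument, in the manner of Zhai [16], to show that spectral peaks too weak to be located carry little information about a time delay.

Section 2 describes the estimator and states the results. Section 3 treats stacked correlations, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Compressive convolution

### 2.1. Methodology and main results

Let $v,w$ be nonzero real finite-energy signals bandlimited to $\Omega=-\Omega_+\cup\Omega_+$, where $\Omega_+=[\omega_{lo},\omega_{hi}]$. With $\hat v(\omega)=\int v(t)e^{-i\omega t}dt$, the target is

$$x(t)=(v*w)(t)=\frac1\pi\operatorname{Re}\int_{\Omega_+}\hat v(\omega)\hat w(\omega)e^{i\omega t}\,d\omega,\qquad t\in T.$$

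After translating $v$ by a known amount, we may assume that the interval $T$ is centered at zero. Put

$$W=|\Omega_+|,\qquad N=W|T|,\qquad E=\|v\|_2\|w\|_2,\qquad \kappa=\frac{W\|\hat x\|_2^2}{2\pi^2E^2}.$$

As in [3], we assume $N\ge3$. We have $|x(t)|\le E$, and $\kappa=1$ when both spectra are flat. The letters $C,c$ denote positive absolute constants whose values may change.

In this notation, [3, Theorem 1] states that the estimator $\tilde x_{\rm unif}$ formed from $M$ uniform frequency samples satisfies

$$\mathbb E\sup_{t\in T}|\tilde x_{\rm unif}(t)-x(t)|\le 5.97\,E\sqrt{\frac{\kappa\log(2N)}{M}}.\tag{1}$$

A *linear scheme with $M$ measurements* uses a shared random seed that is independent of the signals. Each sensor reports $M$ complex numbers, which are real-linear functionals of its signal determined by the seed. The central node may process the reports and the seed in any measurable way. As with random point values of an $L_2$ spectrum, the functionals need only be defined almost surely on each finite-dimensional space of signals.

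Our scheme has two parameters: a bound $K\in[1,\infty]$ on $\kappa$, and an integer $k\ge1$. Set

$$J=\lceil\log_2(2\min\{K,N\})\rceil,\quad n=2^Jk,\quad R=J+5,\quad B=2^{14}k,\quad d=(J+1)k.$$

All random choices below are independent. "Gaussian" means circular complex Gaussian with variance one, and $\operatorname{sinc}u=\sin(u)/u$.

**Step 1: reduction to vectors.** We define $a,b\in\mathbb C^n$, frequencies $\omega_1,\dots,\omega_n$, and a function $s(t)$.

If $K\le N$, draw each $\omega_p$ uniformly from $\Omega_+$ and put

$$a_p=\sqrt{\frac{W}{\pi n}}\,\hat v(\omega_p),\qquad b_p=\sqrt{\frac{W}{\pi n}}\,\hat w(\omega_p),\qquad s(t)=1.\tag{2}$$

If $K>N$, take $k$ partitions of the frequency axis into cells of length $1/|T|$, each with a uniformly random offset. At most $2N$ cells of each partition meet $\Omega_+$. Index all such cells by $p$. Let $\omega_p$ be the center of cell $p$, and let $(e_{p\mu})_\mu$ be a fixed real orthonormal basis translated to that cell. With Gaussian $g_{p\mu}$, put

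$$a_p=\frac{1}{\sqrt{\pi k}}\sum_\mu g_{p\mu}\int_{\Omega_+}\hat v\,e_{p\mu},\qquad b_p=\frac{1}{\sqrt{\pi k}}\sum_\mu \overline{g_{p\mu}}\int_{\Omega_+}\hat w\,e_{p\mu},\qquad s(t)=\operatorname{sinc}\frac{t}{2|T|}.\tag{3}$$

Pad the vectors with zeros to length $n$, assigning any frequency in $\Omega_+$ to the new entries.

In both cases the $\omega_p$ lie in a fixed interval of length $2W$, and $s\ge1/2$ on $T$. The vectors $a,b$ serve only to define the measurements and need not be stored.

**Step 2: thinning.** Draw random signs $\xi_{jp}$. Put $S_0=\{1,\dots,n\}$ and $S_{j+1}=\{p\in S_j:\xi_{jp}=1\}$ for $0\le j<J$.

**Step 3: locating large entries.** The first sensor reports $R$ combinations of the entries of $a$ with Gaussian coefficients. Let $A$ be the average of their squared moduli.

For each $j<J$, it also performs $R$ trials. In a trial, the indices are assigned uniformly at random to $B$ buckets. For each bucket the sensor reports the sum of $g_pa_p$ over the indices $p\in S_j$ in that bucket, with fresh Gaussian $g_p$.

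Call a bucket *loud* if its squared modulus exceeds $A/(2^jk)$. Let $D_j$ be the set of $p\in S_j$ whose bucket is loud in at least $R/2$ trials, and let $D_J=S_J$. The central node forms

$$H_j=D_j\setminus(D_0\cup\dots\cup D_{j-1}).$$

**Step 4: estimating entries.** For each $j\le J$, assign the indices uniformly at random to $d$ buckets and draw signs $\sigma_{jp}$. The first sensor reports the bucket sums of $\sigma_{jp}a_p$ over $p\in S_j$. Let $\tilde a_{jp}$ be $\sigma_{jp}$ times the sum in the bucket of $p$. The second sensor does the same with independent buckets and signs, which gives $\tilde b_{jp}$. The estimator is

$$\tilde x(t)=\frac{\operatorname{Re}\tilde z(t)}{s(t)},\qquad \tilde z(t)=\sum_{j=0}^J2^j\sum_{p\in H_j}\tilde a_{jp}\tilde b_{jp}e^{i\omega_pt}.\tag{4}$$

Each sensor reports at most $R+JRB+(J+1)d\le CkJ^2$ linear measurements. Every decision that depends on the data is made at the central node.

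Our first theorem, proved in Appendix A, improves (1). Write

$$\Lambda=\log(2\min\{K,N\}).$$

**Theorem 1.** *Let $N\ge3$, $K\in[1,\infty]$ and $0<\varepsilon\le1$. For a suitable $k$, the estimator (4) uses*

$$M\le C\varepsilon^{-2}\Lambda^2\log N$$

*measurements per sensor, and for every pair $v,w$ with $\kappa\le K$ it satisfies*

$$\mathbb E\tilde x(t)=x(t)\quad(t\in T),\qquad \mathbb E\sup_{t\in T}|\tilde x(t)-x(t)|\le\varepsilon E.$$

Equivalently, for $M\ge C\Lambda^2\log N$ the expected maximum error is at most $C\Lambda E\sqrt{\log N/M}$. On the same class of signals, (1) has $\sqrt K$ in place of $\Lambda$.

The second theorem, also proved in Appendix A, gives tail bounds. Its estimators use medians and are not claimed to be unbiased.

**Theorem 2.** *Let $N\ge3$ and $0<\delta<1$.*

*(a) For $K\in[1,\infty]$ and $0<\varepsilon\le1$, there is a linear scheme with $M\le C\varepsilon^{-2}\Lambda^2\log(N/\delta)$ such that every pair with $\kappa\le K$ satisfies $\sup_T|\tilde x-x|\le\varepsilon E$ with probability at least $1-\delta$.*

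*(b) For $M\ge C\log(N/\delta)$, there is a linear scheme with $M$ measurements, using no bound on $\kappa$, such that every pair satisfies*

$$\sup_{t\in T}|\tilde x(t)-x(t)|\le CE\,\min\big\{\sqrt\kappa,\ \Lambda_\kappa\log(2+\Lambda_\kappa)\big\}\sqrt{\frac{\log(N/\delta)}{M}}$$

*with probability at least $1-\delta$. Here $\Lambda_\kappa=\log(2+\min\{\kappa,N\})$.*

Up to a constant, the bound in (b) is never larger than the tail bound of [3, Theorem 2]. It also has no term involving $\|\hat x\|_\infty$.

The third theorem, proved in Appendix B, is the converse.

**Theorem 3.** *Let $N\ge C$, $N^{-1/3}\le\varepsilon\le c$ and $K\in[1,\infty]$. Suppose that a linear scheme with $M$ measurements achieves $\sup_T|\tilde x-x|\le\varepsilon E$ with probability at least $2/3$ for every pair with $\kappa\le K$.*

*(a) Then $M\ge c\,\varepsilon^{-2}\Lambda^2\log N$.*

*(b) If every measurement is a single frequency sample, then $M\ge c\,\varepsilon^{-2}\min\{K,N^{1/6}\}\log N$.*

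### 2.2. Insight into sample complexity

In the range of Theorem 3, the optimal number of linear measurements is

$$M\asymp\varepsilon^{-2}\log N\,\log^2(2\min\{K,N\}).$$

By Markov's inequality, this holds whether accuracy is required in expectation or with probability $2/3$. The factor $\varepsilon^{-2}\log N$ is already needed when $K=1$. One factor $\Lambda$ counts the scales of spectral amplitude that must be examined, and the other is the cost of locating a peak at a given scale.

For $K\le N^{1/6}$, Theorem 3(b) shows that (1) has the best possible order among signal-independent frequency sampling schemes. Combining frequencies is therefore necessary for the improvement.

When $|\hat v|$ and $|\hat w|$ are proportional, as for an autocorrelation, we have

$$E=\frac{\|\hat x\|_1}{2\pi},\qquad \kappa=\frac{|\Omega|\,\|\hat x\|_2^2}{\|\hat x\|_1^2}.$$

Thus $E$ and $\kappa$ correspond to the error benchmark and the norm ratio discussed in [3, Section 2.2].

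## 3. Compressive seismic interferometry

In practice one averages the correlations of $L$ segments. Let $v_l$ be the $l$th segment at one receiver, and let $w_l$ be the time-reversed segment at the other. The target is $L^{-1}\sum_l v_l*w_l$.

Theorems 1 and 2 apply to this average, with $M$ counting the measurements for the whole stack. In the definitions of $E$ and $\kappa$, replace $\|v\|_2^2$, $\|w\|_2^2$ and $\|\hat x\|_2^2$ by their averages over the segments. In (2), draw a uniformly random segment along with each frequency. In (3), sum over the segments with independent Gaussian coefficients and divide by $\sqrt L$. The moment calculations in Lemma 2 are unchanged, and the remaining steps concern only $a$ and $b$.

## 4. Examples

### 4.1. An unknown set of active frequencies

Suppose that both spectra have constant magnitude on the same unknown subset of $\Omega_+$, of measure $W/K$, and vanish elsewhere. Then $\kappa=K$. For $K=N^{1/6}$, the bound (1) calls for order $\varepsilon^{-2}N^{1/6}\log N$ samples, whereas Theorem 1 needs order $\varepsilon^{-2}\log^3N$ measurements.

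### 4.2. A narrow spectral line

Consider an autocorrelation in which half of the energy forms a flat background and half forms a flat line of width $h$. Then $\kappa=3/4+W/(4h)$. With probability at least $1-Mh/W$, uniform sampling misses the line and returns only half of $x(0)$. No fixed number of such samples works as $h\to0$. Theorem 1 with $K=\infty$ is unaffected by $h$.

## 5. Conclusion

Combining spectral values reduces the cost of an uneven spectrum from $K$ to $\log^2(2\min\{K,N\})$. For large $N$ and $N^{-1/3}\le\varepsilon\le c$, this order is optimal among nonadaptive linear schemes. The results count exact measurements and treat shared randomness as free. They do not account for the cost of generating the measurement waveforms, and the constants have not been optimized.

## Appendix A. Proofs of Theorems 1 and 2

### A1. Conversion to a finite-dimensional problem

For a bounded interval $I$, put $\ell_I=\sqrt{\log(2+W|I|)}$. For a finite sum $X(t)=\sum_\omega c_\omega e^{i\omega t}$, put $\|X\|_*=\sum_\omega|c_\omega|$.

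**Lemma 1.** *Let $X_1,\dots,X_m$ be random finite sums with frequencies in a fixed interval of length $2W$. Let $\sigma_\nu$ be a uniform random sign independent of $X_1,\dots,X_\nu,\sigma_1,\dots,\sigma_{\nu-1}$. With $V=\sum_\nu\|X_\nu\|_*^2$,*

$$\mathbb E\sup_{t\in I}\Big|\sum_\nu\sigma_\nu X_\nu(t)\Big|\le C\ell_I\sqrt{\mathbb EV}.$$

*Proof.* Consider a sum $Z=\sum\sigma_\nu c_\nu$, where $c_\nu$ is a real function of $X_\nu$ with $|c_\nu|\le\|X_\nu\|_*$. Successive conditioning gives $\mathbb E\exp(\pm\lambda Z-\lambda^2V/2)\le1$. For $r$ such sums, Jensen's inequality yields

$$\mathbb E\max|Z|\le\inf_{\lambda>0}\Big(\frac{\log 2r}{\lambda}+\frac{\lambda\,\mathbb EV}{2}\Big)=\sqrt{2\log(2r)\,\mathbb EV}.\tag{A.1}$$

After demodulation, the frequencies lie in $[-W,W]$, so all derivatives satisfy $|W^{-h}X_\nu^{(h)}|\le\|X_\nu\|_*$. Choose at most $1+W|I|$ points $t_l$ such that every $t\in I$ is within $1/W$ of one of them. For $F=\sum\sigma_\nu X_\nu$, Taylor's formula gives

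$$\sup_I|F|\le\sum_{h\ge0}\frac1{h!}\max_l|W^{-h}F^{(h)}(t_l)|.$$

Apply (A.1) to the real and imaginary parts for each $h$. ∎

Define $z(t)=\sum_pa_pb_pe^{i\omega_pt}$.

**Lemma 2.** *In Step 1, $\mathbb E\|a\|\|b\|\le E$ and $\mathbb E\operatorname{Re}z(t)=s(t)x(t)$. If $\kappa\le K$, then*

$$\mathbb E\sup_I|z-\mathbb Ez|\le C\ell_IE/\sqrt k.$$

*Proof.* In both cases $\mathbb E\|a\|^2=\|v\|_2^2$ and $\mathbb E\|b\|^2=\|w\|_2^2$. The first claim follows by Cauchy–Schwarz.

For (2), the mean is immediate, and $\sum_p\mathbb E|a_pb_p|^2=\kappa E^2/n$. Symmetrization and Lemma 1 give

$$\mathbb E\sup_I|z-\mathbb Ez|\le C\ell_IE\sqrt{\kappa/n}.\tag{A.2}$$

This holds for any number $n$ of samples. In Step 1 we have $n\ge Kk$, which proves the claim.

For (3), the expectation of $a_pb_p$ given the offsets is $(\pi k)^{-1}$ times the integral of $\hat v\hat w$ over the part of cell $p$ in $\Omega_+$. The center of the cell containing a given $\omega$ is uniform on the interval of length $1/|T|$ centered at $\omega$. Averaging over the offsets therefore produces the factor $s(t)$.

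Now write $z=\sum_{r=1}^kX_r$, with one independent term per partition, and let $a^{(r)},b^{(r)}$ be the corresponding subvectors. Then $\|X_r\|_*\le\|a^{(r)}\|\|b^{(r)}\|$. Gaussian fourth moments give $\mathbb E\|a^{(r)}\|^4\le2\|v\|_2^4/k^2$, and similarly for $b^{(r)}$. Hence $\sum_r\mathbb E\|X_r\|_*^2\le2E^2/k$. Symmetrization and Lemma 1 finish the proof. ∎

### A2. Error of the vector sketch

**Lemma 3.** *Fix $a$, $b$ and the frequencies. Over the randomness of Steps 2–4, $\mathbb E\tilde z(t)=z(t)$. There is an event $\mathcal G$ of probability at least $31/32$ such that*

$$\mathbb E\Big[1_{\mathcal G}\sup_I|\tilde z-z|\Big]\le C\ell_I\|a\|\|b\|/\sqrt k.$$

*If $k\ge J$, the same bound holds without $1_{\mathcal G}$.*

*Proof.* The claim is trivial if either vector vanishes, so by homogeneity assume $\|a\|=\|b\|=1$. Write $a_S$ for the restriction of $a$ to $S$, and put

$$\alpha_j=2^j\|a_{S_j}\|^2,\qquad\beta_j=2^j\|b_{S_j}\|^2.$$

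Both sequences are nonnegative martingales with mean one.

*Thinning error.* Let $U_j=S_j\setminus(D_0\cup\dots\cup D_j)$. The sets $H_{j+1}$ and $U_{j+1}$ partition $\{p\in U_j:\xi_{jp}=1\}$, and $U_J$ is empty. Telescoping gives, for any numbers $c_p$,

$$\sum_{j\le J}2^j\sum_{p\in H_j}c_p-\sum_pc_p=\sum_{j<J}2^j\sum_{p\in U_j}\xi_{jp}c_p.\tag{A.3}$$

The set $U_j$ is independent of the thinning signs at levels $j$ and above, so the right side has mean zero. In particular,

$$\mathbb E\sum_j2^j\|a_{H_j}\|^2=\mathbb E\sum_j2^j\|b_{H_j}\|^2=1.\tag{A.4}$$

Let $z_0$ denote $\tilde z$ with the exact values $a_p,b_p$ in place of $\tilde a_{jp},\tilde b_{jp}$. By (A.3), $\mathbb Ez_0=z$.

Put $\eta_{jp}=2^jk|a_p|^2/A$, and condition on $A$ and on a set $S_j$ containing $p$. Given the bucket assignment, the sum in the bucket of $p$ is a circular Gaussian variable with variance at least $|a_p|^2$. It fails to be loud with probability at most $1/\eta_{jp}$. The trials are independent and $R\ge4$, so $p\notin D_j$ with probability at most

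$$\min\{1,(4/\eta_{jp})^{R/2}\}\le\min\{1,16/\eta_{jp}^2\}.$$

For $a_p\ne0$, the numbers $\eta_{jp}$ double with $j$, so $\sum_j\min\{\eta_{jp},16/\eta_{jp}\}\le16$. Since $\mathbb P(p\in S_j)=2^{-j}$ and $\mathbb EA=1$, we obtain

$$\mathbb E\sum_{j<J}4^j\sum_{p\in U_j}|a_pb_p|^2\le\sum_p|b_p|^2\,\frac{16\,\mathbb EA}{k}=\frac{16}k.$$

Apply Lemma 1 to (A.3), with $c_p=a_pb_pe^{i\omega_pt}$ and the pairs $(j,p)$ in lexicographic order. This gives

$$\mathbb E\sup_I|z_0-z|\le C\ell_I/\sqrt k.\tag{A.5}$$

*Number of selected indices.* For $j<J$, define

$$\Theta_j=\sum_{p\in S_j}\min\{1,2^jk|a_p|^2\},\qquad\mathcal G_j=\{A\ge1/8,\ \Theta_j\le64k\},\qquad\mathcal G=\bigcap_{j<J}\mathcal G_j.$$

The variable $A$ is an average of $R$ standard exponentials, so Chernoff's bound gives $\mathbb P(A<1/8)\le(e/8)^R\le2^{-R}\le1/64$. Also $\Theta_j\le k\alpha_j$, and Doob's inequality gives $\mathbb P(\max_j\alpha_j>64)\le1/64$. Hence $\mathbb P(\mathcal G)\ge31/32$.

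Condition on $A$ and $S_j$, and suppose that $\mathcal G_j$ holds. Then

$$\sum_{p\in S_j}\min\{1,\eta_{jp}\}\le512k=B/32.$$

Thus at most $B$ indices in $S_j$ have $\eta_{jp}>1/32$. For any other $p\in S_j$, Markov's inequality bounds the probability that its bucket is loud by

$$\eta_{jp}+\frac1B\sum_{q\in S_j\setminus\{p\}}\min\{1,\eta_{jq}\}\le\frac1{16}.$$

Such an index enters $D_j$ with probability at most $2^R16^{-R/2}=2^{-R}$. The conditional mean of $|D_j|$ is therefore at most $B+n2^{-R}\le Ck$, and

$$\mathbb E[1_{\mathcal G_j}|D_j|\beta_j]\le Ck\qquad(j<J).\tag{A.6}$$

At the last level,

$$\mathbb E[|D_J|\beta_J]=\sum_q|b_q|^2\,\mathbb E\big[|S_J|\ \big|\ q\in S_J\big]\le k+1.\tag{A.7}$$

Suppose now that $k\ge J$. The variable $\Theta_j$ is a sum of independent terms in $[0,1]$ with total mean at most $k$. Hence $\mathbb E[e^{\Theta_j}\mid q\in S_j]\le e^{1+2k}$, and

$$\mathbb E[1_{\mathcal G_j^c}|D_j|\beta_j]\le n\sum_q|b_q|^2\,\mathbb P(\mathcal G_j^c\mid q\in S_j)\le n(2^{-R}+e^{-61k})\le2k.\tag{A.8}$$

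*Estimation error.* Condition on Steps 2 and 3. For $p\in S_j$, the estimates $\tilde a_{jp}$ and $\tilde b_{jp}$ are independent and unbiased. Thus $\tilde z$ has conditional mean $z_0$, which proves unbiasedness.

Writing $q\sim p$ for indices in the same bucket, we have

$$\tilde a_{jp}-a_p=\sigma_{jp}\sum_{q\in S_j\setminus\{p\},\ q\sim p}\sigma_{jq}a_q.$$

Split this sum into $q<p$ and $q>p$. Each part has second moment at most $\|a_{S_j}\|^2/d$. Lemma 1 applies to the first part with $p$ increasing and to the second with $p$ decreasing. For fixed coefficients $c_p$, it gives

$$\mathbb E\sup_I\Big|\sum_{p\in H_j}c_p(\tilde a_{jp}-a_p)e^{i\omega_pt}\Big|\le C\ell_I\|c\|\,\|a_{S_j}\|/\sqrt d.\tag{A.9}$$

The same holds for $b$. Next use

$$\tilde a_{jp}\tilde b_{jp}-a_pb_p=(\tilde a_{jp}-a_p)\tilde b_{jp}+a_p(\tilde b_{jp}-b_p)$$

and

$$\mathbb E\sum_{p\in H_j}|\tilde b_{jp}|^2\le\|b_{H_j}\|^2+|H_j|\,\|b_{S_j}\|^2/d.$$

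Apply (A.9) to both terms, conditioning on the second sensor's sketch for the first. The conditional expectation of $\sup_I|\tilde z-z_0|$ is then at most

$$C\ell_I\sum_{j\le J}\sqrt{\frac{\alpha_j+\beta_j}{d}}\,\sqrt{Y_j},\qquad Y_j=2^j\big(\|a_{H_j}\|^2+\|b_{H_j}\|^2\big)+\frac{|D_j|\beta_j}{d}.$$

We have $\mathbb E\sum_j(\alpha_j+\beta_j)/d=2/k$. By (A.4), (A.6) and (A.7), $\mathbb E[1_{\mathcal G}\sum_jY_j]\le C$. By (A.8), the indicator can be dropped when $k\ge J$. Cauchy–Schwarz and (A.5) complete the proof. ∎

### A3. Expectation and tail bounds

*Proof of Theorem 1.* Take $k=\lceil C_1\varepsilon^{-2}\log N\rceil$ with a large constant $C_1$, so that $k\ge J$. Lemmas 2 and 3 with $I=T$ give unbiasedness and an expected maximum error of at most $CE\sqrt{\log N/k}\le\varepsilon E$. Since $J\le C\Lambda$, the number of measurements is as claimed. ∎

*Proof of Theorem 2(a).* Take $k=\lceil C_1\varepsilon^{-2}\rceil$, and divide $T$ into at most $2N$ intervals of length at most $1/W$. By Lemmas 2 and 3 and Markov's inequality, the maximum error of (4) on any one interval exceeds $\varepsilon E$ with probability at most $1/4$.

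Take the pointwise median of $Q=\lceil8\log(2N/\delta)\rceil$ independent copies. By Hoeffding's inequality, at least half of them fail on a given interval with probability at most $e^{-Q/8}$. A union bound over the intervals finishes the proof. ∎

*Proof of Theorem 2(b).* We combine several estimates in the spirit of Lepski's method [17]. Put $\theta=\sqrt{\log(N/\delta)/M}$. Let $r$ be the first integer with $2^{2^r}>N$. Set $K_l=2^{2^l}$ for $0\le l<r$, and $K_r=\infty$.

Construct the following estimates, each with failure probability at most $\delta/(r+3)$. This choice changes $\log(N/\delta)$ by at most a constant factor.

1. For $0\le l\le r$, let $\tilde x_l$ be the estimate of part (a) with parameters $K_l$ and $\varepsilon_l=C_2(l+1)2^l\theta$. For large $C_2$, it uses at most $M/(4(l+1)^2)$ measurements. If $\varepsilon_l>1$, take $\tilde x_l=0$.
2. Estimate each signal's energy within a factor of two from $C\log(N/\delta)\le M/4$ white-noise measurements. This gives a number $\tilde E\in[E,4E]$.
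3. Spend at most $M/4$ measurements on $C\log(N/\delta)$ equal groups of uniform frequency samples. By (A.2) and the argument for part (a), the median $y$ of the resulting estimates satisfies $\sup_T|y-x|\le C\theta E\sqrt\kappa$.

For $l=0,\dots,r$ in turn, replace $y(t)$ by the nearest point of

$$[\tilde x_l(t)-\varepsilon_l\tilde E,\ \tilde x_l(t)+\varepsilon_l\tilde E].$$

Let $l_*$ be the first index with $\kappa\le K_l$. With probability at least $1-\delta$, the bounds in items 2 and 3 hold and every interval with $l\ge l_*$ contains $x(t)$, for all $t\in T$. Projection onto such an interval cannot increase the error, so the final error is at most $8\varepsilon_{l_*}E$.

If $l_*=0$, the final error is also at most the initial error, and both bounds follow. If $l_*\ge1$, then $2^{l_*}\le C\Lambda_\kappa$, so the error is at most $C\theta E\Lambda_\kappa\log(2+\Lambda_\kappa)$. In this case $\kappa>2$, so this quantity is also at most $C\theta E\sqrt\kappa$. ∎

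## Appendix B. Proof of Theorem 3

We hide a random delay in the phases of rare spectral peaks. An accurate scheme must learn a constant multiple of $\log N$ nats about the delay. We then bound the information that $M$ measurements can provide.

### B1. Reduction to delay estimation

Let $n=\lfloor N/2\pi\rfloor$, $K'=\min\{K,N^{1/6}\}$ and $\rho=5000\varepsilon\le1$. Divide $\Omega_+$ into $n$ equal bins with centers $\omega_p$. Let $\hat v=a_p$ and $\hat w=b_p$ on bin $p$, and extend by conjugate symmetry. Then

$$E=\frac{W\|a\|\|b\|}{\pi n},\qquad\kappa=\frac{n\sum_p|a_pb_p|^2}{\|a\|^2\|b\|^2},\qquad x(t)=\frac W\pi\operatorname{sinc}\Big(\frac{Wt}{2n}\Big)\operatorname{Re}Z(t),\tag{B.1}$$

where $Z(t)=n^{-1}\sum_pa_pb_pe^{i\omega_pt}$.

The $n$ lags in $\mathcal T=\{2\pi l/W:l\in\mathbb Z,\ -n/2<l\le n/2\}$ belong to $T$. On them the sinc factor is at least $2/\pi$, and the matrix $(n^{-1/2}e^{i\omega_pt})_{p,\,t\in\mathcal T}$ is unitary.

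Fix a nonempty finite set $\mathcal P\subset[1,8K']$ of peak powers, and draw $\tau$ uniformly from $\mathcal T$. For each $p\le n-2$ and $\lambda\in\mathcal P$, place in bin $p$ a Poisson number of peaks of power $\lambda$, with mean $1/(|\mathcal P|\lambda)$. Each peak has two unimodular phases $\zeta,\zeta'$, whose joint density with respect to the uniform law is

$$1+\rho\operatorname{Re}(\zeta\zeta'e^{i\omega_p\tau}).\tag{B.2}$$

With Gaussian $g_p,g_p'$, and with sums over the peaks in bin $p$, put

$$a_p=g_p+\sum\sqrt\lambda\,\zeta,\qquad b_p=g_p'+\sum\sqrt\lambda\,\zeta'.$$

Given $\tau$, all these choices are independent. In the last two bins, put $(a_{n-1},b_{n-1})=(10\sqrt n,0)$ and $(a_n,b_n)=(0,10\sqrt n)$.

Each phase is marginally uniform. Given $\tau$, we therefore have, for $p\le n-2$,

$$\mathbb E|a_p|^2=2,\qquad\mathbb E|a_p|^4=8+\frac1{|\mathcal P|}\sum_{\lambda\in\mathcal P}\lambda\le16K',\qquad\mathbb Ea_pb_p=\frac\rho2e^{-i\omega_p\tau}.$$

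The first two formulas also hold for $b_p$, so $\mathbb E|a_pb_p|^2\le16K'$. Moreover, $K'/(n\rho^2)\le CN^{-1/6}$. For large $N$, Markov's and Chebyshev's inequalities show that, with probability at least $0.96$,

$$100n\le\|a\|^2,\|b\|^2\le300n,\qquad\frac1n\sum_p|a_pb_p|^2\le1600K',\qquad\operatorname{Re}Z(\tau)\ge0.4\rho.$$

On this event $\kappa\le K$. If the scheme also succeeds, then by (B.1) it estimates $\operatorname{Re}Z$ on $\mathcal T$ to within $150\pi\varepsilon\le\rho/10$.

List the lags at which this estimate is at least $0.3\rho$. The list contains $\tau$, and each of its members has $|Z(t)|\ge0.2\rho$. By unitarity, $\sum_{t\in\mathcal T}|Z(t)|^2\le1600K'$, so the list has at most $K'/\varepsilon^2\le N^{5/6}$ members.

All of this happens with probability at least $1/2$, and we fix a seed for which that remains true. Let $Y$ denote the reports. Fano's inequality for lists bounds the mutual information from below:

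$$I(\tau;Y)\ge\tfrac12\log(n/N^{5/6})-\log2\ge\tfrac1{20}\log N.\tag{B.3}$$

For upper bounds, let $P_\tau$ be the law of $Y$ given $\tau$, and let $P_*$ be its law when $\rho=0$. We use the standard inequality

$$I(\tau;Y)\le\mathbb E_\tau\,\mathrm{KL}(P_\tau\|P_*).\tag{B.4}$$

The relative entropy of (B.2) from the uniform law is at most its chi-square divergence, which is $\rho^2/2$. The numbers of peaks do not depend on $\tau$. Revealing all peaks of specified bins and powers therefore contributes at most $\rho^2/2$ times their expected number.

*Proof of part (b).* Take $\mathcal P=\{K'\}$. The samples involve at most $2M$ bins, which contain at most $2M/K'$ peaks on average. Hence $I(\tau;Y)\le\rho^2M/K'$, and (B.3) gives the claim. ∎

### B2. Comparison of smoothed Poisson sums

Let $\gamma$ be the centered Gaussian law on $\mathbb C^D$ whose real coordinates are independent with variance $1/4$. Then $\gamma*\gamma$ is the standard complex Gaussian law. Let $\phi_u$ be the density, with respect to $\gamma$, of the translate of $\gamma$ by $u$. Direct calculation gives

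$$\|\phi_u-1\|_{L_2(\gamma)}^2=e^{4\|u\|^2}-1,\qquad\mathrm{KL}(\gamma*\delta_u\|\gamma*\delta_{u'})=2\|u-u'\|^2.\tag{B.5}$$

Write $\mathcal W_2$ for the quadratic Wasserstein distance. For this variance, Talagrand's inequality [18] states that

$$\mathcal W_2(\pi,\gamma)^2\le\tfrac12\mathrm{KL}(\pi\|\gamma)$$

for every probability measure $\pi$. Let $\Pi_\nu$ be the law of the sum of the points of a Poisson process with finite intensity measure $\nu$.

**Lemma 4.** *Let $\nu,\nu'$ be finite positive measures on $\mathbb C^D$ with bounded support and equal mass, and put $f=\int\phi_u\,d(\nu-\nu')(u)$. Then*

$$\mathrm{KL}(\gamma*\gamma*\Pi_\nu\,\|\,\gamma*\gamma*\Pi_{\nu'})\le18\|f\|_{L_2(\gamma)}^2.$$

*Proof.* Let $\mu$ be the common mass, and take an integer $r>2\mu$. Put $Q=(1-\mu/r)\delta_0+\nu/r$, and define $Q'$ in the same way from $\nu'$.

The measures $\gamma*Q$ and $\gamma*Q'$ both dominate $\gamma/2$, and their difference is $(f/r)\gamma$. Hence there is a nonnegative measure $\chi$ such that

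$$\gamma*Q=\chi+(\tfrac12+f_+/r)\gamma,\qquad\gamma*Q'=\chi+(\tfrac12+f_-/r)\gamma,$$

where $f_\pm$ are the positive and negative parts of $f$. The last summands have the same mass, which lies in $[1/2,1]$.

Normalize these summands to probability measures $\pi_\pm$. Their chi-square divergences from $\gamma$, and hence their relative entropies, are at most $4\|f\|^2/r^2$. Leaving the common part $\chi$ in place and using Talagrand's inequality, we obtain

$$\mathcal W_2(\gamma*Q,\gamma*Q')\le\mathcal W_2(\pi_+,\gamma)+\mathcal W_2(\gamma,\pi_-)\le3\|f\|/r.$$

Convolution with a common probability measure does not increase $\mathcal W_2$. Replacing $r$ factors $Q$ by $Q'$, one at a time, therefore gives

$$\mathcal W_2(\gamma*Q^{*r},\gamma*Q'^{*r})\le3\|f\|.$$

Take an optimal coupling and convolve once more with $\gamma$. By (B.5) and the joint convexity of relative entropy,

$$\mathrm{KL}(\gamma*\gamma*Q^{*r}\,\|\,\gamma*\gamma*Q'^{*r})\le18\|f\|^2.$$

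As $r\to\infty$, $Q^{*r}\to\Pi_\nu$ and $Q'^{*r}\to\Pi_{\nu'}$ weakly. Lower semicontinuity of relative entropy completes the proof. ∎

### B3. Information in arbitrary linear measurements

*Proof of part (a).* Take

$$m=\lceil\log_4(2K')\rceil,\qquad\mathcal P=\{2^{m+1},2^{m+2},\dots,2^{2m}\}.$$

Then $|\mathcal P|=m\ge c\Lambda$ and $\max\mathcal P\le8K'$.

A complex-valued real-linear functional is determined by two complex-linear functionals. After subtracting the known contribution of the last two bins, the reports are therefore a function of $(\Phi a,\Psi b)$, where $\Phi$ and $\Psi$ act on the first $n-2$ coordinates and each has at most $2M$ orthonormal rows. By data processing, (B.3) remains valid for $Y=(\Phi a,\Psi b)$.

Let $\Phi_p,\Psi_p$ be the columns, and put $h_p=\|\Phi_p\|^2+\|\Psi_p\|^2$. Then

$$\sum_ph_p\le4M.$$

The vector $Y$ is a standard complex Gaussian vector plus one summand

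$$u=\sqrt\lambda\,(\zeta\Phi_p,\zeta'\Psi_p),\qquad\|u\|^2=\lambda h_p,$$

for each peak. Call a peak *strong* if $\lambda h_p>m/16$, and *weak* otherwise. The two classes are independent under both $P_\tau$ and $P_*$. By data processing, $\mathrm{KL}(P_\tau\|P_*)$ is at most the divergence for the strong peaks plus the divergence for the sum of the weak peaks and the Gaussian vector.

*Strong peaks.* Summing a geometric series bounds their expected number by

$$\sum_p\ \sum_{\lambda\in\mathcal P:\ \lambda h_p>m/16}\frac1{m\lambda}\le\sum_p\frac{32h_p}{m^2}\le\frac{128M}{m^2}.$$

They contribute at most $64\rho^2M/m^2$.

*Weak peaks.* Apply Lemma 4 to their intensity measures under $P_\tau$ and $P_*$. By (B.2), the function in that lemma is

$$f=\rho\operatorname{Re}\sum_pe^{i\omega_p\tau}f_p,\qquad f_p=\sum_{\lambda\in\mathcal P:\ \lambda h_p\le m/16}\frac1{m\lambda}\iint\zeta\zeta'(\phi_u-1)\,d\zeta\,d\zeta'.$$

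The integrals are over uniform phases, and subtracting $1$ changes nothing because $\zeta\zeta'$ has mean zero. For a weak peak, (B.5) gives $\|\phi_u-1\|^2\le4\lambda h_pe^{m/4}$. Since $\lambda\ge2^m$ and there are at most $m$ terms, the triangle inequality yields

$$\|f_p\|_{L_2(\gamma)}^2\le4h_p\,2^{-m}e^{m/4}\le4h_p\,2^{-m/2}.$$

The functions $f_p$ do not depend on $\tau$, and the functions $\tau\mapsto e^{i\omega_p\tau}$ are orthonormal under the uniform law on $\mathcal T$. Hence

$$\mathbb E_\tau\|f\|_{L_2(\gamma)}^2\le\rho^2\sum_p\|f_p\|_{L_2(\gamma)}^2\le16\rho^2M\,2^{-m/2}.$$

Combining the two classes with (B.4) gives

$$I(\tau;Y)\le\rho^2M\Big(\frac{64}{m^2}+288\cdot2^{-m/2}\Big)\le\frac{C\varepsilon^2M}{\Lambda^2}.$$

Together with (B.3), this proves $M\ge c\,\varepsilon^{-2}\Lambda^2\log N$. ∎

## References

[1] K. Wapenaar, D. Draganov, R. Snieder, X. Campman, A. Verdel, Tutorial on seismic interferometry: Part 1, *Geophysics* 75 (2010) 75A195–75A209.

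[2] A. Eftekhari, J. Romberg, M.B. Wakin, Matched filtering from limited frequency samples, *IEEE Trans. Inf. Theory* 59 (2013) 3475–3496.

[3] J. Jayne, M.B. Wakin, R. Snieder, Green's function estimation by seismic interferometry from limited frequency samples, *Signal Process.* (2023).

[4] B.K. Sriperumbudur, Z. Szabó, Optimal rates for random Fourier features, *NIPS*, 2015.

[5] V. Nakos, Z. Song, Z. Wang, (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless, *FOCS*, 2019, arXiv:1909.11123.

[6] M.S. Crouch, A. McGregor, Periodicity and cyclic shifts via linear sketches, *APPROX/RANDOM*, 2011.

[7] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, P. Uznański, Improved circular $k$-mismatch sketches, *APPROX/RANDOM*, 2020, arXiv:2006.13673.

[8] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang, Sampling methods for inner product sketching, arXiv:2309.16157.

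[9] A. Andoni, R. Krauthgamer, K. Onak, Streaming algorithms via precision sampling, *FOCS*, 2011.

[10] R. Jayaram, D.P. Woodruff, Perfect $L_p$ sampling in a data stream, *FOCS*, 2018.

[11] V. Braverman, R. Krauthgamer, L.F. Yang, Universal streaming of subset norms, *Theory Comput.* 18 (2022).

[12] P. Indyk, D.P. Woodruff, Optimal approximations of the frequency moments of data streams, *STOC*, 2005.

[13] V. Braverman, R. Ostrovsky, Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams, *APPROX/RANDOM*, 2013.

[14] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, *ICALP*, 2002.

[15] E. Price, D.P. Woodruff, $(1+\varepsilon)$-approximate sparse recovery, *FOCS*, 2011.

[16] A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, *Probab. Theory Relat. Fields* 170 (2018) 821–845.

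[17] O.V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1991) 454–466.

[18] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996) 587–600.
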